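# Planning with Multi-Step Lookahead Information: Tight Complexity Via Overlapping Batches

Claude

*Autonomous unpublished manuscript*

## Abstract

We study tabular finite-horizon decision problems in which the agent sees the realized rewards and transitions of the next $\ell$ steps before it acts. Exact planning is NP-hard, and the best known approximation scheme takes time $n^{O(\ell)}$, where $n$ accounts for the problem size and the accuracy. It has been open whether a polynomial-time planner can have an approximation guarantee. We determine the complexity of this problem. A planner that sees $\Delta\ge0$ additional steps can come within $\epsilon$ of the optimal $\ell$-step value in time $d^{O(d)}\mathrm{poly}(n)$, where $d=\lceil \ell/(\Delta+1)\rceil$. Under the randomized exponential time hypothesis, time $d^{o(d)}\mathrm{poly}(n)$ is impossible. In particular, approximate planning is fixed-parameter tractable in $\ell$, and a lookahead of $(1+o(1))\ell$ steps suffices to match the optimal $\ell$-step policy in polynomial time. Without additional steps, it is PSPACE-complete to tell whether the optimal value is exponentially close to $1$ or to $0$. Our planner also yields a learning algorithm with $\tilde O(\sqrt K)$ regret over $K$ episodes against the optimal lookahead policy.

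## 1 Introduction

In reinforcement learning (RL), an agent usually discovers the outcome of an action only after playing it. Many systems reveal outcomes earlier: a driver is told which roads ahead are closed, and a battery operator knows the next few prices. The model of *$\ell$-step lookahead information* captures this by showing the agent what every sequence of $\ell$ actions would lead to. Such information can increase the attainable value exponentially [2, 3].

The difficulty is computational. Consecutive lookahead windows overlap, so the whole window becomes part of the state. Exact planning is polynomial for $\ell=1$ and NP-hard for $\ell\ge2$ [4]. For $S$ states, $A$ actions, horizon $H$ and accuracy $\epsilon$, write $n=SAH/\epsilon$. One can approximate the optimum in time $n^{O(\ell)}$ [5], or optimize efficiently over a restricted class, such as the adaptive batching policies (ABPs) of Merlis [1]. Merlis asks whether polynomial planning schemes with provable approximation guarantees exist.

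In this work, we show that the answer depends sharply on whether the planner sees slightly further than the policy it competes with. Suppose that it sees $\Delta$ more steps, and let $d=\lceil\ell/(\Delta+1)\rceil$. We give an $\epsilon$-optimal planner with running time $d^{O(d)}n^{O(1)}$ (Theorem 1). For $\Delta=0$, this removes $\ell$ from the exponent of $n$. For $\Delta\approx\ell\log\log n/\log n$, the time is polynomial for every $\ell$. In contrast, with $\Delta\le\ell^{0.99}$, even exponentially poor approximations of the value are PSPACE-hard (Theorem 2). Under the exponential time hypothesis, both the factor $d^{O(d)}$ and the fraction $\log\log n/\log n$ are optimal (Theorem 3). Finally, we use the planner to learn in unknown environments, measuring regret against the unrestricted optimal $\ell$-step policy (Theorem 4).

### 1.1 Related Work

Planning and learning with one-step lookahead were studied in [2], and the value of reward lookahead in [3]. For multi-step lookahead, Pla et al. [4] prove that exact planning is NP-hard. Merlis [1] and Lu et al. [6] obtain tractable Bellman equations by consuming the information in batches.

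The closest work is that of Pla, Richard, Abeille and Perchet [5]. In the discounted setting, they sample a polynomial number $N$ of transition tables and run value iteration on all $N^\ell$ sampled windows. This gives a policy that is near-optimal at all windows, in time polynomial for each fixed $\ell$. They also bound the regret when entire tables are observed. We use their observation that after $\ell$ steps, a window consists only of sampled tables. We know of no earlier fixed-parameter algorithm or hardness of approximation result for this problem.

Committing to fewer steps than one can see is familiar in predictive control [7], and comparing against a benchmark with fewer resources is standard in online algorithms [8]. Our estimator builds on multilevel Monte Carlo [9] and its recursive forms for nested expectations [10–13]. Lemma 2 is a sup-norm version of these estimators. Applied to an entire episode, its cost would be exponential in $H$. We show that it only needs to be applied at depth $d$.

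Our lower bounds use the interactive proofs of [14–16] and the grouping of variables from low-degree extensions [17]. Interactive proofs were previously used to prove inapproximability of stochastic optimization problems in [18]. The new ingredient is a way to run these protocols inside an explicitly listed MDP with independent transitions, whose state is far too small to store the verifier's coins.

## 2 Setting

An episodic MDP has a state space $\mathcal S$, an action space $\mathcal A$, a horizon $H$ and an initial state $s_1$. Its randomness consists of independent *tables* $W_1,\dots,W_H$. The *entry* $W_h(s,a)$ specifies a reward in $[0,1]$ and a next state, and the entries of a state $s$ form its *row*. As in [1], entries of the same table may be arbitrarily correlated. We call the MDP *independent* if all entries are mutually independent, as in [4, 5]. For $h\notin[H]$, let $W_h$ give no reward and leave the state unchanged.

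**Lookahead information.** The row of $s'$ in $W_t$ is *reachable* from state $s$ at step $h$ if some action sequence leads from there to $s'$ at step $t$ under the realized tables. The $\ell$-step lookahead information $I_{h,\ell}(s)$ consists of the reachable rows of $W_h,\dots,W_{h+\ell-1}$.

### 2.1 Lookahead Policies

An $\ell$-step lookahead policy observes $I_{h,\ell}(s_h)$ before choosing $a_h$, and may use its history and private randomness. Let $V^*_\ell$ be the largest expected total reward of such a policy.

A *planner with slack $\Delta$* is a randomized algorithm that can sample tables from their distributions and plays an episode using $(\ell+\Delta)$-step lookahead. Its value is its expected total reward, and its running time is the total for the episode. Arithmetic operations and the sampling of one entry have unit cost. We may assume that $\ell,\Delta\le H$.

An ABP [1] repeatedly chooses a batch length, observes that many steps, and plays all of them before observing again. It is therefore blind at the end of each batch, and a longer lookahead does not repair this.

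**Claim 1.** *For every $H\ge2$, there is an MDP with $S=3$, $A=2$ and $V^*_2=1$ in which every ABP with batches of length at most $L$ has value at most $2^{1-\lceil H/L\rceil}$.*

*Proof.* There are two live states and a sink, and each action names the next live state. At each step $h\ge2$, a uniformly random live state is a trap that leads to the sink. The other live state pays $1$ at step $H$. Two-step lookahead avoids every trap. An ABP starts at least $\lceil H/L\rceil-1$ batches after step $1$. Conditioned on survival so far, each of them starts in a trap with probability $1/2$. ∎

## 3 Overlapping Batching Policies (OBPs)

An OBP looks $\ell+\Delta$ steps ahead but commits to only $B=\Delta+1$ of them. Batch $j$ starts at step $h_j=(j-1)B+1$, and there are $J=\lceil H/B\rceil$ batches. We split the tables in view at step $h_j$ into an old part and a new part:
$$w_j=(W_{h_j},\dots,W_{h_j+\ell-2}),\qquad X_j=(W_{h_j+\ell-1},\dots,W_{h_{j+1}+\ell-2}).$$
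The first $B$ tables of $(w_j,X_j)$ govern batch $j$, and the remaining ones form $w_{j+1}$.

For $u\in\mathbb R^{\mathcal S}$, let $(\mathcal T_ju)(s)$ be the maximum, over action sequences for batch $j$ starting at $s$, of the collected reward plus $u$ at the final state. Given $(w_j,X_j)$, dynamic programming computes $\mathcal T_ju$ in time $O(SAB)$. The map $\mathcal T_j$ is monotone and $1$-Lipschitz in the sup norm, which we denote by $\|\cdot\|$. Define vectors in $[0,H]^{\mathcal S}$ by
$$U_{J+1}=0,\qquad U_j(w_j)=\mathbb E_{X_j}\big[\mathcal T_j\,U_{j+1}(w_{j+1})\big],\tag{1}$$
and write $U_j(s;w_j)$ for coordinate $s$. This definition applies to arbitrary tables $w_j$, including those of probability zero.

> **Algorithm 1: Overlapping Batching.** For $j=1,\dots,J$:
> 1. Observe $I_{h_j,\ell+\Delta}(s_{h_j})$. Fill in the unseen rows arbitrarily, and let $\tilde w_{j+1}$ be the resulting version of $w_{j+1}$.
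> 2. Using fresh randomness, compute $\hat u$ with $\mathbb E\|\hat u-U_{j+1}(\tilde w_{j+1})\|\le\eta$.
> 3. Play an action sequence that attains $(\mathcal T_j\hat u)(s_{h_j})$.

**Proposition 1.** *The following hold.*

1. *$U_j(s;w_j)$ depends only on the rows of $w_j$ reachable from $s$ at step $h_j$.*
2. *Every $\ell$-step lookahead policy has value at most $\mathbb E[U_1(s_1;w_1)]$, even if it observes entire tables.*
3. *Algorithm 1 has value at least $\mathbb E[U_1(s_1;w_1)]-2J\eta$.*

The proof is in Appendix A. Taking $\Delta=\eta=0$ shows that $V^*_\ell$ does not change if the agent observes entire tables.

### 3.1 Near-Optimal Planning

It remains to implement the second line of the algorithm.

**Theorem 1.** *Let $\ell\ge1$, $\Delta\ge0$, $\epsilon\in(0,1)$ and $d=\lceil\ell/(\Delta+1)\rceil$. There is a planner with slack $\Delta$ whose value in every MDP is at least $V^*_\ell-\epsilon$, and whose running time is*
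$$SA\,(H/\epsilon)^{O(1)}\big(d+\ln(3SH/\epsilon)\big)^{O(d)}\;\le\; d^{O(d)}n^{O(1)}.$$
*In particular, the time is polynomial in $n$ when $\Delta=0$ and $\ell=O(\log n/\log\log n)$. It is polynomial for every $\ell$ when $\Delta=\lfloor\ell\log\log n/\log n\rfloor$.*

*Proof sketch.* Equation (1) nests $J$ expectations, but it has short memory: $w_j$ is determined by $X_{j-d},\dots,X_{j-1}$. We cut the recursion into segments of $d$ levels. Inside a segment, a multilevel estimator pays a polynomial factor once, and only a factor $\mathrm{poly}(d,\log n)$ per level. Its sample tree does not depend on the input window, and that window is forgotten at the leaves. Hence all evaluations of one segment query the next segment at the same points, and we store the answers. Costs therefore add across segments. Errors also add, because the exact recursion is nonexpansive. The full proof is in Appendix B. ∎

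**Remark 1.** The theorem is also useful when the available lookahead $L$ is fixed, by taking $\ell=L-\Delta$. For $\Delta\le L_0$, telescoping shows that the average of $V^*_L-V^*_{L-\Delta}$ over $L_0<L\le2L_0$ is at most $(\Delta/L_0)V^*_{2L_0}$. Thus, in every MDP, a polynomial-time planner with no additional information loses at most $o(1)\cdot V^*_{2L_0}+\epsilon$ on average over these lookahead ranges.

## 4 Hardness of Approximate Planning

Our lower bounds hold for independent MDPs with deterministic rewards and explicitly listed rational transition probabilities. The total reward is always $0$ or $1$.

**Theorem 2.** *Fix $\kappa\in(0,1)$. Given such an MDP with $A=2$ and a lookahead range $\ell$, it is PSPACE-complete to distinguish between*
$$V^*_\ell\ge1-2^{-H^{1-\kappa}}\qquad\text{and}\qquad V^*_{\ell+\lceil\ell^{1-\kappa}\rceil}\le2^{-H^{1-\kappa}}.$$
*Unless $\mathrm{PSPACE}=\mathrm{BPP}$, no polynomial-time planner with slack $\lceil\ell^{1-\kappa}\rceil$ guarantees a $1/\mathrm{poly}(S,H)$ fraction of $V^*_\ell$.*

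The gap is close to the largest possible, since uniformly random actions collect at least $A^{-H}V^*_\ell$.

The *randomized exponential time hypothesis* (ETH) states that, for some $\delta>0$, no bounded-error algorithm decides 3-SAT on $N$ variables in time $O(2^{\delta N})$.

**Theorem 3.** *Assume randomized ETH, and consider planners that guarantee a value of at least $V^*_\ell-\epsilon$ for $\epsilon=1/2$.*

1. *For every fixed $\Delta\ge0$, no such planner with slack $\Delta$ runs in time $d^{o(d)}n^{O(1)}$.*
2. *No such planner with slack $\ell\cdot o(\log\log n/\log n)$ runs in time $n^{O(1)}$.*

*Proof sketch.* The agent plays the prover in an interactive proof. The verifier's coins are transitions about $\ell$ steps in the future, so the moving window reveals them one round at a time. The state cannot store the coins. Instead, the agent asserts the value of a coin whenever the verifier needs it.

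To make lying costly, each coin leads to one of two lanes, and both lanes contain lotteries. After asserting that the coin equals $b$, the agent may enter lane $1-b$ directly, but may enter lane $b$ only through the coin. A true assertion keeps both lanes available, while a false one loses a lottery. This creates an inverse-polynomial gap, which we amplify by repetition. The protocol for quantified formulas gives Theorem 2. A sum-check that handles $\Theta(\log N)$ variables per round gives Theorem 3. The full proofs are in Appendix C. ∎

**Remark 2.** The hard instances also apply to the stationary discounted model of [4, 5]. Put the step in the state and use discount $1-1/H$. The only reward is at step $H$, so all values are multiplied by the same factor, which is at least $1/e$.

## 5 Learning the Optimal Lookahead Policy

Now suppose that the MDP is unknown and the agent plays $K$ episodes. We assume that the MDP is independent and that every entry takes values in a known set of size at most $Y$. For example, $Y=S$ for known rewards and $Y=2S$ for Bernoulli rewards. The agent sees only reachable rows, so it must explore. We define the regret against all $\ell$-step lookahead policies:
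$$\mathrm{Reg}(K)=\sum_{k=1}^K\big(V^*_\ell-V^{\pi^k}\big),$$
where $V^{\pi^k}$ is the value of the policy played in episode $k$.

Before an episode, let $m_t(s,a)$ be the number of earlier episodes in which $W_t(s,a)$ was observed. Let $\hat{\mathbb E}$ denote expectation under the product of the empirical entry distributions, chosen arbitrarily for unobserved entries. Set $\beta=Y\ln(K+1)+\ln(SAHK^2)$. For a set of states $\Sigma$, define
$$\sigma_t(\Sigma)=\min\Big\{1,\Big(\sum_{s\in\Sigma}\sum_{a}\frac{\beta}{m_t(s,a)\vee1}\Big)^{1/2}\Big\},$$
with $\sigma_t=0$ for $t>H$. The bonus of batch $j$ is
$$b_j(s)=\min\Big\{1,\sum_t\sigma_t(\Sigma_t)\Big\},$$
where $t$ ranges over the steps of $X_j$, and $\Sigma_t$ is the set of states reachable at step $t$ from $s$ at step $h_j$.

Write $[u]$ for $u$ with its coordinates clipped to $[0,H]$. The optimistic values are
$$\bar U_{J+1}=0,\qquad\bar U_j(w_j)=\hat{\mathbb E}_{X_j}\Big[2Hb_j+\mathcal T_j\big[\bar U_{j+1}(w_{j+1})\big]\Big].\tag{2}$$
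The learner runs Algorithm 1 with $\bar U$ in place of $U$ and $\eta=1/(2JK)$, and acts greedily with respect to $[\hat u]$.

**Theorem 4.** *For every $\ell$ and $\Delta$, this learner uses $(\ell+\Delta)$-step lookahead, takes time $d^{O(d)}\mathrm{poly}(S,A,H,Y,K)$, and satisfies*
$$\mathbb E[\mathrm{Reg}(K)]=\tilde O\big(H^2\sqrt{YSAK}\big).$$

The proof is in Appendix D. The regret bound does not depend on $\ell$. We do not claim that its dependence on $H$ and $Y$ is optimal.

## 6 Conclusions and Future Work

We showed that, under ETH, the cost of competing with the optimal $\ell$-step lookahead policy is $d^{\Theta(d)}$ times a polynomial, where $d=\lceil\ell/(\Delta+1)\rceil$. The value is PSPACE-hard to approximate, yet it can be matched in polynomial time with a vanishing fraction of additional lookahead.

Several questions remain. The instances of Theorem 3 have many actions, so time $2^{O(\ell)}n^{O(1)}$ may be possible for constant $A$. The polynomial in $H/\epsilon$ in Theorem 1 has a large degree, which we did not optimize. It would also be interesting to find the minimax regret against the optimal lookahead policy, especially when entries are correlated.

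---

## Appendix A. Proof of Proposition 1

**Part 1.** We use backward induction on $j$. The quantity $(\mathcal T_ju)(s)$ involves only reachable rows, and only coordinates $u(s')$ at reachable final states $s'$. Every row reachable from such an $s'$ is reachable from $s$. By induction, $(\mathcal T_jU_{j+1}(w_{j+1}))(s)$ is therefore a function of the reachable rows of $(w_j,X_j)$. If two values of $w_j$ have the same reachable rows, this remains true after appending any $X_j$. Hence their expectations in (1) agree.

**Parts 2 and 3.** Consider any policy whose actions in batch $j$ use no table later than those of $X_j$. Both kinds of policies in the statement have this property. Let $G_j$ be the reward in batch $j$, and put
$$u_j=U_j(s_{h_j};w_j),\qquad \tau_j=(\mathcal T_jU_{j+1}(w_{j+1}))(s_{h_j}).$$
Since $X_j$ is independent of $(s_{h_j},w_j)$, equation (1) gives $\mathbb E\tau_j=\mathbb Eu_j$. By the definition of $\mathcal T_j$, we have $G_j+u_{j+1}\le\tau_j$. Taking expectations and summing over $j$ proves Part 2.

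In Algorithm 1, Part 1 shows that $U_{j+1}(\tilde w_{j+1})$ and $U_{j+1}(w_{j+1})$ agree at every reachable final state. The greedy choice thus satisfies
$$G_j+u_{j+1}\ge\tau_j-2\|\hat u-U_{j+1}(\tilde w_{j+1})\|.$$
Taking expectations and summing proves Part 3. ∎

## Appendix B. Planning Analysis

### B.1 Estimation Inside a Segment

We need a standard form of Nemirovski's inequality.

**Lemma 1.** *For independent bounded random vectors $\xi_i\in\mathbb R^S$,*
$$\mathbb E\Big\|\sum_i(\xi_i-\mathbb E\xi_i)\Big\|^2\le16\ln(2S)\sum_i\mathbb E\|\xi_i\|^2.$$

*Proof.* By symmetrization, the left side is at most $4\mathbb E\|\zeta\|^2$, where $\zeta=\sum_i\pm\xi_i$ with independent fair signs. Condition on the $\xi_i$ and let $v=\sum_i\|\xi_i\|^2$. Each coordinate of $\zeta$ is sub-Gaussian with variance proxy $v$, so $\mathbb E\exp(\zeta(s)^2/4v)\le\sqrt2$. Jensen's inequality gives $\mathbb E\|\zeta\|^2\le4v\ln(\sqrt2S)$. ∎

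Let $X_1,\dots,X_d$ be independent. Let $\psi_i(x_1,\dots,x_i;\cdot):\mathbb R^S\to[0,C]^S$ be $1$-Lipschitz, and let $g$ be a bounded $\mathbb R^S$-valued function. All functions are assumed measurable. Define
$$v_d=g,\qquad v_{i-1}(x)=\mathbb E\,\psi_i\big(x,X_i;v_i(x,X_i)\big),\qquad x=(x_1,\dots,x_{i-1}).\tag{3}$$

**Lemma 2.** *Let $0<\eta\le C$ and $\Gamma=d+\ln(3SC/\eta)$. There is an estimator $\hat v$ with $\mathbb E\|\hat v-v_0\|\le\eta$ that works on a tree of samples with $\Gamma^{O(d)}(C/\eta)^2$ nodes. It evaluates one map $\psi_i$ per edge, and evaluates $g$ only at the sample sequences leading to the leaves. The tree and its samples do not depend on $g$ or on the $\psi_i$.*

*Proof.* Fix an integer $M$, chosen below. For $0\le m\le M$, define $\hat v_{d,m}=g$ and
$$\hat v_{i-1,m}(x)=\sum_{r=0}^m2^{r-m}\sum_{a=1}^{2^{m-r}}D_{r,a},$$
where
$$D_{r,a}=\psi_i\big(x,X;\hat v_{i,r}(x,X)\big)-\mathbb 1\{r\ge1\}\,\psi_i\big(x,X;\hat v_{i,r-1}(x,X)\big).$$
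Each $D_{r,a}$ uses a fresh copy $X$ of $X_i$, and each recursive call uses fresh samples.

**Error.** Let $\Lambda=12\sqrt{(M+1)\ln(2S)}$ and $E_i=C\Lambda^{d-i}$. We show by backward induction that, for all $x$ and $m\le M$,
$$\big(\mathbb E\|\hat v_{i,m}(x)-v_i(x)\|^2\big)^{1/2}\le E_i2^{-m/2}.\tag{4}$$
This is trivial for $i=d$. Assume it for $i$. The expectations telescope to
$$\mathbb E\hat v_{i-1,m}(x)=\mathbb E\psi_i\big(x,X;\hat v_{i,m}(x,X)\big),$$
so the bias has norm at most $E_i2^{-m/2}$.

For $r\ge1$, the Lipschitz property and (4) give
$$\mathbb E\|D_{r,a}\|^2\le(1+\sqrt2)^2E_i^22^{-r}\le6E_i^22^{-r}.$$
The last bound also holds for $r=0$, since $\|D_{0,a}\|\le C$. By Lemma 1, the centered estimator has second moment at most
$$16\ln(2S)\sum_{r=0}^m2^{r-m}\cdot6E_i^22^{-r}\le96(M+1)\ln(2S)\,E_i^22^{-m}.$$
Since $1+\sqrt{96(M+1)\ln(2S)}\le\Lambda$, this proves (4) for $i-1$.

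**Size.** A call $\hat v_{i,m}$ generates at most $(3(M+1))^{d-i}2^m$ nodes. Indeed, this holds for $i=d$. If it holds for $i$, then a call $\hat v_{i-1,m}$ generates at most $1+2(m+1)(3(M+1))^{d-i}2^m$ nodes, which is within the bound for $i-1$.

**Choice of $M$.** Take $M=\lceil2\log_2(C/\eta)+16d\log_2\Gamma\rceil$ and $\hat v=\hat v_{0,M}$. Since $\Gamma\ge2$, we have $M+1\le18\Gamma^2$ and $\Lambda^2\le2592\,\Gamma^3\le\Gamma^{16}$. Thus $E_02^{-M/2}\le\eta$, and the tree has $\Gamma^{O(d)}(C/\eta)^2$ nodes. ∎

### B.2 Combining Segments

Let the variables $X_j$ be independent, and consider a recursion with memory $d$:
$$u_{J+1}=0,\qquad u_j(x_{j-d},\dots,x_{j-1})=\mathbb E\,\Phi_j\big(x_{j-d},\dots,x_{j-1},X_j;\;u_{j+1}(x_{j-d+1},\dots,x_{j-1},X_j)\big).\tag{5}$$
Each $\Phi_j$ takes values in $[0,C]^S$ and is $1$-Lipschitz in its last argument.

**Lemma 3.** *For any $j$, any input $y$ and any $0<\eta\le C$, one can compute $\hat u$ with $\mathbb E\|\hat u-u_j(y)\|\le\eta$ using*
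$$J\,(CJ/\eta)^4\,\big(d+\ln(3SCJ/\eta)\big)^{O(d)}$$
*samples, vector operations and evaluations of the maps $\Phi$.*

*Proof.* Extend the recursion beyond $J$ by zero maps. Let $Q=\lceil J/d\rceil$ and $g_q=u_{j+qd}$, so that $g_Q=0$.

Unroll $d$ levels of (5), starting from $g_q(y)$. This gives a recursion of the form (3) whose maps $\psi_i$ depend on $y$. Its terminal function is $g_{q+1}$, evaluated at the $d$ new variables only. Let $\mathcal N_q[g](y)$ be the value of this recursion with terminal function $g$. Then $g_q=\mathcal N_q[g_{q+1}]$. Applying the Lipschitz property $d$ times gives
$$\|\mathcal N_q[g](y)-\mathcal N_q[g'](y)\|\le\mathbb E\|g(\mathbf X)-g'(\mathbf X)\|,\tag{6}$$
where $\mathbf X$ is a fresh sample of the $d$ new variables.

For each $q<Q$, draw one independent tree as in Lemma 2, with accuracy $\eta/J$. Set $\hat g_Q=0$. For *every* $y$, define $\hat g_q(y)$ as the estimate of $\mathcal N_q[\hat g_{q+1}](y)$ obtained from tree $q$.

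**Error.** The function $\hat g_{q+1}$ is bounded and independent of tree $q$. Conditioning on it, Lemma 2 and (6) give
$$\sup_y\mathbb E\|\hat g_q(y)-g_q(y)\|\le\eta/J+\sup_x\mathbb E\|\hat g_{q+1}(x)-g_{q+1}(x)\|.$$
Hence $\hat u=\hat g_0(y)$ has expected error at most $Q\eta/J\le\eta$.

**Cost.** Whatever its input, $\hat g_q$ queries $\hat g_{q+1}$ only at the leaf sequences of tree $q$. For $q=Q-1,\dots,1$, compute and store $\hat g_q$ at the leaf sequences of tree $q-1$. Then compute $\hat g_0(y)$. If each tree has at most $N$ nodes, the total cost is $O(JN^2)$. ∎

### B.3 Proof of Theorem 1

The definition of $X_j$ also makes sense for $j\le0$. Since $dB\ge\ell$, the tables of $X_{j-d},\dots,X_{j-1}$ include those of $w_j$. Thus (1) has the form (5), with $\Phi_j(\cdot\,;u)=\mathcal T_j[u]$ and $C=2H$. Here $[u]$ denotes clipping to $[0,H]$, which does not alter the exact values, and tables before step $h_j$ are ignored.

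Run Algorithm 1 using Lemma 3 with $\eta=\epsilon/(2J)$. By Proposition 1, its value is at least $V^*_\ell-\epsilon$. There are $J\le H$ calls, and each sample or evaluation costs $O(SAB)$. This gives the first time bound. The second follows from the inequality $x^a\le a^ae^x$, applied with $x=d+\ln(3SH/\epsilon)$ and $a=O(d)$. In both special cases of the theorem, $d=O(\log n/\log\log n)$, so $d^{O(d)}=n^{O(1)}$. ∎

## Appendix C. Hardness Analysis

By Proposition 1, we may assume throughout that policies observe entire tables.

### C.1 Coin Games

A *coin game* $G$ consists of:

- A directed graph with layers $Q_0=\{q_0\},Q_1,\dots,Q_T$ and edges between consecutive layers. Some vertices of $Q_T$ are accepting.
- Independent fair coins $c_1,\dots,c_\nu$. Coin $i$ has a release round $\tau(i)\in[T]$.
- For each $q\in Q_t$, a set of *assertions* of the form "$c_i=b$", concerning coins with $\tau(i)\le t$.

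A prover starts at $q_0$. In round $t$, it learns the coins released in that round and then follows an edge into $Q_t$. It wins if it reaches an accepting vertex and all assertions on its path are true. Let $\omega(G)$ be the optimal winning probability, and let $|G|$ be the number of vertices and coins.

We express both of our protocols in one form. A *chain* of length $L$, degree $D\ge1$ and width $k$ over $\mathbb F_p$ is a sequence of polynomials $f_0,\dots,f_L$ in $z_1,\dots,z_m$, where $f_0$ is constant and $f_L=1$. For each $j\in[L]$, it comes with a coordinate $i_j$, a set $I_j$ of at most $k$ coordinates, and an efficiently computable map $\Psi_j$. We require
$$\deg g_{j,z}\le D,\qquad f_{j-1}(z)=\Psi_j(z_{I_j},g_{j,z})\qquad\text{for all }z\in\mathbb F_p^m,\tag{7}$$
where $g_{j,z}$ is the univariate polynomial obtained from $f_j$ by fixing every coordinate other than $i_j$ according to $z$. Only $i_j$, $I_j$ and $\Psi_j$ are given explicitly.

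**Lemma 4.** *Suppose that $p\ge2^\alpha\ge2LD$ for an integer $\alpha$. Given a chain and $v_0\in\mathbb F_p$, one can build a coin game with $2L$ rounds, $\alpha L$ coins and at most $p^{D+k+1}$ vertices per layer, such that $\omega(G)=1$ if $f_0=v_0$, and $\omega(G)\le1/2$ otherwise.*

*Proof.* Round $2j$ releases $\alpha$ coins, which encode a challenge $r_j\in\{0,\dots,2^\alpha-1\}\subseteq\mathbb F_p$. Let $z^0=0$, and obtain $z^j$ from $z^{j-1}$ by writing $r_j$ in coordinate $i_j$. Each coordinate of $z^j$ is either its initial zero or a challenge whose index is known in advance. Its value can therefore be asserted.

A vertex of layer $2j-1$ is a pair $(g,y)$, where $g$ is a univariate polynomial of degree at most $D$ and $y$ is a possible value of $z^{j-1}_{I_j}$. It asserts that $z^{j-1}_{I_j}=y$. A vertex of layer $2j$ is a pair $(v,r)$, where $v\in\mathbb F_p$ and $r$ is a possible challenge. It asserts that $r_j=r$. The initial vertex carries the value $v_0$.

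There is an edge from a vertex carrying $v$ in layer $2j-2$ to $(g,y)$ if $\Psi_j(y,g)=v$. There is an edge from $(g,y)$ to $(v,r)$ if $g(r)=v$. A final vertex accepts if $v=1$.

If $f_0=v_0$, the prover makes true assertions and chooses $g=g_{j,z^{j-1}}$. By (7), these moves are legal, and its value in layer $2j$ is $f_j(z^j)$. It always wins.

Suppose instead that $f_0\ne v_0$ and the prover wins, with values $v_j$ and polynomials $g_j$. Since $v_L=1=f_L$, some $j$ has $v_{j-1}\ne f_{j-1}(z^{j-1})$ and $v_j=f_j(z^j)$. All assertions are true, so (7) implies that $g_j\ne g_{j,z^{j-1}}$, although these polynomials agree at $r_j$. Both are determined before $r_j$ is released. For each $j$, this has probability at most $D/2^\alpha$. A union bound completes the proof. ∎

**Lemma 5.** *From a quantified 3-CNF formula, one can build in polynomial time a coin game with $\omega(G)=1$ if the formula is true, and $\omega(G)\le1/2$ otherwise.*

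*Proof.* We follow Shen [16], building the chain backwards from $f_L=1$. Write $g$ for the restriction of the current polynomial to coordinate $i$. Each of the following operations has the form (7), with width at most $3$:

- Multiplication by the multilinear indicator $\chi$ of a clause containing variable $i$, giving $\chi(z)g(z_i)$.
- Linearization in variable $i$, giving $(1-z_i)g(0)+z_ig(1)$.
- Quantification of variable $i$, giving $g(0)g(1)$ for $\forall$ and $1-(1-g(0))(1-g(1))$ for $\exists$.

First multiply by all clauses, and then apply the quantifiers from the innermost outwards. After each of these operations, linearize in every variable. Linearization preserves values on Boolean inputs and increases no degree. Hence every polynomial has degree at most $2$ in each variable, and $f_0$ is the truth value of the formula.

The length $L$ is polynomial. Apply Lemma 4 with $D=2$, $k=3$, $v_0=1$ and a prime $p=O(L)$. ∎

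**Lemma 6.** *Let $\varphi$ be a CNF formula on $N\ge4$ variables, with at most three literals per clause and each variable in at most three clauses. In time $2^{O(\sqrt N\log^2N)}$, one can build $2N+1$ coin games with $O(N/\log N)$ rounds each. Every game has $\omega=1$ or $\omega\le1/2$, and $\varphi$ is unsatisfiable if and only if all of them have $\omega=1$.*

*Proof.* Let $u=\lfloor\frac12\log_2N\rfloor$. Split the variables into $m=\lceil N/u\rceil$ groups of size $u$, adding unused variables if needed. Identify the assignments of a group with $E=\{0,\dots,2^u-1\}\subseteq\mathbb F_p$. By interpolation, the indicator of each clause is a polynomial $\chi$ in at most three of $z_1,\dots,z_m$, with degree less than $2^u$ in each.

Let $\mathcal C_j$ contain the indicators of the clauses whose last group is $j$. Set $f_m=1$ and
$$f_{j-1}(z_1,\dots,z_{j-1})=\sum_{y\in E}f_j(z_1,\dots,z_{j-1},y)\prod_{\chi\in\mathcal C_j}\chi(z_1,\dots,z_{j-1},y).$$
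Then $f_0$ is the number of satisfying assignments modulo $p$. At most $3u$ clauses involve any one group. Hence this is a chain with $i_j=j$, length $m$, degree $D=3u2^u$ and width $6u$.

Choose the least $\alpha$ with $2^\alpha\ge2mD$. Apply Lemma 4 with $v_0=0$ to each of the first $2N+1$ primes above $2^\alpha$. These primes are $N^{O(1)}$, so every game has size $2^{O(\sqrt N\log^2N)}$. The number of satisfying assignments is at most $2^{2N}$. It is therefore zero exactly when it vanishes modulo all of these primes. ∎

### C.2 From Coin Games to MDPs

The next lemma is the main step of the reduction.

**Lemma 7.** *Given a coin game $G$, let $\lambda=T+2$ and $Z=2\nu T+1$. In time $\mathrm{poly}(|G|)$, one can build a number $\theta$ and an independent MDP of horizon $2T+3$ with total reward in $\{0,1\}$, such that*
$$\omega(G)=1\;\Rightarrow\;V^*_\lambda\ge\theta,\qquad\qquad\omega(G)\le\tfrac12\;\Rightarrow\;V^*_\lambda\le\theta-\frac1{16Z}.$$
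*All tables before step $\lambda$ are deterministic.*

*Proof.* Let $\rho\in[\frac1{4Z},\frac1{2Z}]$ be a power of two, and let $\theta=1-(1-\rho)^Z$.

**Construction.** The states are the vertices of $G$, together with $\mathsf{coin}_i$, $\mathsf{lane}_{i,b}$, $\mathsf{wait}_{i,b,t}$, $\mathsf{bonus}$, $\mathsf{goal}$ and $\mathsf{sink}$, for $i\in[\nu]$, $b\in\{0,1\}$ and $t\in[T]$.

The agent starts at $q_0$. At a vertex $q\in Q_t$, which it occupies at step $t+1$, it may follow an edge of $G$. If $t\ge1$, it may instead exit:

- to any $\mathsf{coin}_i$;
- to $\mathsf{wait}_{i,b,t}$, provided that $q$ does **not** assert "$c_i=b$";
- to $\mathsf{bonus}$, provided that $q$ is accepting.

Each of the other states has one designated action. It leaves the state unchanged, except in the following cases.

| State | Step | Transition |
|---|---|---|
| $\mathsf{coin}_i$ | $\lambda+\tau(i)-1$ | to $\mathsf{lane}_{i,c_i}$, for a fair bit $c_i$ |
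| $\mathsf{wait}_{i,b,t}$ | $\lambda+t-1$ | to $\mathsf{lane}_{i,b}$ |
| $\mathsf{lane}_{i,b}$ | $\lambda+t$, for each $t\in[T]$ | to $\mathsf{goal}$ with probability $\rho$ |
| $\mathsf{bonus}$ | $\lambda+T$ | to $\mathsf{goal}$ with probability $\rho$ |

All unspecified actions lead to $\mathsf{sink}$. The only reward is $1$, at $\mathsf{goal}$ in the last step $\lambda+T+1$. Each random choice belongs to a single entry, so the MDP is independent. An exiting agent arrives by step $T+2=\lambda$, in time for every transition in the table.

Call the random transition of $\mathsf{lane}_{i,b}$ at step $\lambda+t$ *ticket* $(i,b,t)$. Together with the bonus ticket, there are $Z$ tickets. A ticket *wins* if it leads to $\mathsf{goal}$.

With lookahead $\lambda$, the coin $c_i$ first becomes visible at step $\tau(i)$, just before the move into $Q_{\tau(i)}$, as in the game. Ticket $(i,b,t)$ first becomes visible at step $t+1$, just after the move into $Q_t$. The bonus ticket first becomes visible at step $T+1$.

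**Completeness.** Follow a strategy that always wins $G$. Suppose that, at $q\in Q_t$, a ticket $(i,b,t)$ is seen to win. If $q$ does not assert "$c_i=b$", exit to $\mathsf{wait}_{i,b,t}$. Otherwise the assertion is true and $\tau(i)\le t$, so exiting to $\mathsf{coin}_i$ leads to $\mathsf{lane}_{i,b}$ by step $\lambda+t$. In both cases the agent reaches $\mathsf{goal}$. If no such ticket wins, the agent reaches an accepting vertex and exits to $\mathsf{bonus}$. It is thus rewarded whenever some ticket wins, which has probability $\theta$.

**Soundness.** It suffices to consider a deterministic policy. For each coin vector $c$, its *reference run* is the run in which all tickets lose. By the timing above, the reference runs define a prover strategy for $G$, where leaving the graph early counts as a loss. Hence they lose for at least half of the vectors $c$. For each such $c$, we identify a ticket that the agent cannot use when it is the only winner.

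First suppose that the reference run visits a vertex $q\in Q_t$ that falsely asserts "$c_i=b$". Choose ticket $(i,b,t)$. If it is the only winner, the observations through step $t$ are those of the reference run, so the agent is at $q$ at step $t+1$. To reach $\mathsf{lane}_{i,b}$ by step $\lambda+t$, it needs either $\mathsf{coin}_i$ or some $\mathsf{wait}_{i,b,t'}$ with $t'\le t$. The coin leads to the other lane. The exits with $t'<t$ have been passed, and the exit with $t'=t$ is unavailable at $q$. The reward is zero.

Otherwise, the reference run does not reach an accepting vertex. Choose the bonus ticket. If it is the only winner, the state at step $T+1$ is that of the reference run. The agent cannot enter $\mathsf{bonus}$, and the reward is again zero.

The reward is also zero when no ticket wins. Tickets are independent of the coins, so the value is at most
$$\theta-\tfrac12\rho(1-\rho)^{Z-1}\le\theta-\frac{\rho}{4}\le\theta-\frac1{16Z}.\qquad∎$$

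We next amplify the gap and make the construction insensitive to slack.

**Lemma 8.** *Given $G$ and integers $M\ge1$ and $\Delta\ge0$, let $\lambda$ and $Z$ be as in Lemma 7, and let $\zeta=\exp(-M/(512Z^2))$. In time $\mathrm{poly}(|G|,M,\Delta+1)$, one can build an independent MDP whose only reward is at its last step and lies in $\{0,1\}$, such that*
$$\omega(G)=1\;\Rightarrow\;V^*_\ell\ge1-\zeta,\qquad\qquad\omega(G)\le\tfrac12\;\Rightarrow\;V^*_{\ell+\Delta}\le\zeta.$$
*Here $\ell=\lambda P$, $H=P(M(2T+3)+1)$ and $P=\mu+\Delta+1$. One may take either $\mu=1$, or $A=2$ and $\mu=O(\log|G|)$.*

*Proof.* **Repetition.** Run $M$ copies of the MDP of Lemma 7 in sequence, adding a success counter to the state. Different counter values use independent entries. The last step of each copy gives no reward. Instead, it increments the counter if the agent is at $\mathsf{goal}$, and returns the agent from any state to $q_0$. One final step pays $1$ if the counter is at least $M(\theta-\frac1{32Z})$.

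Each copy is deterministic before its step $\lambda$. With lookahead $\lambda$, none of its randomness is therefore visible before it starts. Given the past, the agent's behavior in a copy is a randomized $\lambda$-step policy for that copy, since entries of other counter values are independent noise.

If $\omega(G)\le1/2$, each conditional success probability is thus at most $\theta-\frac1{16Z}$. If $\omega(G)=1$, it can be made at least $\theta$. The Azuma–Hoeffding inequality gives $V^*_\lambda\le\zeta$ and $V^*_\lambda\ge1-\zeta$, respectively.

**Stretching.** Replace each step by a period of $P$ steps. During the first $\mu$ steps, the agent writes an original action into its state, either at once or bit by bit. It then waits. At the last step of the period, one designated action executes the original entry. Invalid choices lead to an absorbing state with no reward, so only the writing steps involve meaningful decisions.

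Let $\ell\le L\le\ell+\Delta$. At writing step $i\in[\mu]$ of period $h$, the last step visible with lookahead $L$ is
$$(h-1)P+i+L-1\in\big[(h+\lambda-1)P,\;(h+\lambda)P\big).$$
Random entries occur only at multiples of $P$. Hence original action $h$ is chosen knowing exactly the original tables up to $h+\lambda-1$. The optimal value with lookahead $L$ therefore equals the value $V^*_\lambda$ before stretching. ∎

### C.3 Proof of Theorem 2

Apply Lemma 8 with $A=2$ to the game of Lemma 5. Take $\Delta=\max\{\mu+1,(2\lambda)^{\lceil1/\kappa\rceil}\}$. Then $\ell\le2\lambda\Delta\le\Delta^{1+\kappa}$, so $\lceil\ell^{1-\kappa}\rceil\le\Delta$. Next, take
$$M=\big(1024\,Z^2P(2T+3)\,|G|\big)^{\lceil1/\kappa\rceil}.$$
Since $H\le2P(2T+3)M$, we get $M/(512Z^2)\ge H^{1-\kappa}$, and hence $\zeta\le2^{-H^{1-\kappa}}$. All parameters are polynomial in the size of the formula. Deciding quantified 3-CNF formulas is PSPACE-complete [19], which proves hardness.

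For membership, evaluate (1) with $\Delta=0$ depth-first, enumerating the tables, and average over $w_1$. The depth is $H$, and each level stores a window and a vector of rationals. The product of all denominators in the input is a common denominator. Thus $V^*_\ell$ can be computed exactly in polynomial space.

Finally, a planner can be run on simulated episodes. Our instances have $S\le\mathrm{poly}(H)$. Polynomially many episodes therefore distinguish a value of at least $(1-\zeta)/\mathrm{poly}(S,H)$ from a value of at most $\zeta$. A planner as in the theorem would give $\mathrm{PSPACE}=\mathrm{BPP}$. ∎

### C.4 Proof of Theorem 3

The sparsification lemma [20] states that, for every $\delta>0$, a 3-CNF formula on $N$ variables can be written in time $2^{\delta N}\mathrm{poly}(N)$ as a disjunction of at most $2^{\delta N}$ 3-CNF formulas with $O_\delta(N)$ clauses each. In each of these, replace the occurrences of a variable by distinct copies joined by a cycle of implications. This gives a formula as in Lemma 6 with $O_\delta(N)$ variables. Under randomized ETH, there is consequently a $\delta_0>0$ such that the formulas of Lemma 6 cannot be decided in time $O(2^{\delta_0N})$.

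Apply Lemma 8 to each game of Lemma 6, with $\mu=1$ and $M=2560Z^2$, so that $\zeta<0.01$. The resulting MDPs satisfy
$$n=2^{o(N)},\qquad d=\Big\lceil\frac{\lambda(\Delta+2)}{\Delta+1}\Big\rceil\le2\lambda=O(N/\log N).$$
A planner with slack $\Delta$ and $\epsilon=1/2$ has value at least $0.49$ if $\omega=1$, and at most $0.01$ if $\omega\le1/2$. Simulating $O(\log N)$ episodes per game therefore decides the formula with bounded error. Time $d^{o(d)}n^{O(1)}$ would be $2^{o(N)}$, which proves Part 1.

For Part 2, suppose that a polynomial-time planner uses slack at most $\ell\cdot\gamma(n)$, where $\gamma(n)=o(\log\log n/\log n)$. Take the instances with $\Delta=0$, so that $\ell=O(N/\log N)$. Fix $\delta>0$, and add unreachable states until $n=\Theta(2^{\delta N})$. Then $\ell\cdot\gamma(n)<1$ for large $N$, so the planner has no slack on these instances. It decides the formula in time $2^{O(\delta N)}$, where the implicit constant does not depend on $\delta$. A small enough $\delta$ gives a contradiction. ∎

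## Appendix D. Regret Analysis

Equation (2) has the form (5) with $C=4H$, and the bonuses can be computed in polynomial time. The running time in Theorem 4 thus follows from Lemma 3, as in Appendix B.3. For the regret, assume that $K\ge2$, so that $\beta\ge1$.

**The good event.** Reachable sets only shrink as an episode proceeds. Whether an entry of $W_t$ is observed is therefore decided when $W_t$ first enters the window, and does not depend on $W_t$ or on later tables. Hence the successive observations of each entry are i.i.d.

For $m$ samples from a law $p$ on at most $Y$ points, the empirical law $\hat p$ satisfies $\Pr\{\mathrm{KL}(\hat p\|p)>x\}\le(m+1)^Ye^{-mx}$ [21, Theorem 11.2.1]. By a union bound, with probability at least $1-1/K$, every entry has $\mathrm{KL}(\hat p\|p)\le\beta/m$ for all $1\le m\le K$. Fix an episode at whose start these inequalities hold.

By the additivity of KL and Pinsker's inequality, the true and empirical laws of the rows $\Sigma$ of $W_t$ are within total variation distance $\sigma_t(\Sigma)$. This includes the case of a zero count, where $\sigma_t(\Sigma)=1$.

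**Changing the measure.** Fix $s$ and $w_j$. Let $f\in[0,C]$ depend on $X_j$ only through the rows reachable from $s$ at step $h_j$. We claim that
$$|\hat{\mathbb E}f-\mathbb Ef|\le2C\min\{\mathbb Eb_j(s),\hat{\mathbb E}b_j(s)\}.\tag{8}$$
Generate the reachable rows under both laws, table by table, using a maximal coupling as long as they agree. Along the sample from the true law, $\sigma_t(\Sigma_t)$ is known before table $t$ is drawn. Let $t^*$ be the first step at which the running sum of these numbers exceeds $1$, with $t^*=\infty$ if there is none. The probability of a disagreement is at most
$$\Pr\{t^*<\infty\}+\mathbb E\sum_{t<t^*}\sigma_t(\Sigma_t)\le2\,\mathbb Eb_j(s).$$
Exchanging the two laws proves (8).

The induction in Part 1 of Proposition 1 also applies to $\bar U$, since $b_j(s)$ depends only on reachable rows. We may therefore apply (8) to the integrands of both (1) and (2).

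**Optimism.** Suppose that $\bar U_{j+1}\ge U_{j+1}$. Then $[\bar U_{j+1}]\ge U_{j+1}$, and (8) with $C=H$ gives
$$\bar U_j\ge\hat{\mathbb E}\big(2Hb_j+\mathcal T_jU_{j+1}\big)\ge\mathbb E\big(\mathcal T_jU_{j+1}\big)=U_j.$$
By induction and Proposition 1, $\mathbb E\,\bar U_1(s_1;w_1)\ge V^*_\ell$.

**Regret in one episode.** Applying (8) to (2) with $C=4H$ gives
$$\bar U_j\le\mathbb E\big(10Hb_j+\mathcal T_j[\bar U_{j+1}]\big).$$
As in Appendix A, the greedy choice loses at most $2\eta$ in expectation in each batch. Moreover, $[\bar U_{j+1}]\le\bar U_{j+1}$. Telescoping over the batches yields
$$V^*_\ell-V^{\pi^k}\le10H\,\mathbb E\sum_{t=\ell}^H\sigma^k_t(\Sigma_t^k)+2J\eta,$$
where $\Sigma^k_t$ is the set of rows of $W_t$ observed in episode $k$, and $\sigma_t^k$ uses the counts before that episode.

**Summing over episodes.** Each observation of an entry increments its count. Its terms $1/(m\vee1)$ therefore sum to at most $2+\ln K$. By the Cauchy–Schwarz inequality,
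$$\sum_{k,t}\sigma_t^k(\Sigma^k_t)\le\sqrt{KH\cdot\beta SAH(2+\ln K)}.$$
Failure of the good event contributes at most $H$ to the expected regret, and the planning errors contribute $2JK\eta=1$. Altogether,
$$\mathbb E[\mathrm{Reg}(K)]\le10H^2\sqrt{\beta SAK(2+\ln K)}+H+1.\qquad∎$$
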